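# Probabilistic inference with noisy-threshold models: a computational threshold at $d\log d$ parents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor decompositions represent noisy-threshold tables compactly, but inference with them remains exponential in the treewidth of the network. We show that large parent sets can themselves make inference easy. We consider two-layer Bayesian networks in which every hidden variable has at most $d$ children, the noise probabilities on the edges are bounded away from 0 and 1, and each threshold is a fraction of the number of parents bounded away from 0 and 1. If every observed variable has at least $Cd\log(d+1)$ parents, then the Gibbs sampler mixes in polynomial time. The probability of evidence and all posterior marginals can then be approximated to any relative error in randomized polynomial time. This holds for every such graph, all priors, and every pattern of positive and negative observations, however unlikely. The result extends to log-concave soft thresholds. The order $d\log d$ is optimal: for large $d$, approximating the probability of evidence is NP-hard with $cd\log d$ parents. Both constants depend only on the assumed bounds.

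*Keywords:* Bayesian networks, Probabilistic inference, Noisy-threshold models, Gibbs sampling, Spectral independence

## 1. Introduction

A Bayesian network [1] describes a joint distribution by one conditional probability table (CPT) for each variable. The basic computational tasks are to find the probability $P(e)$ of the evidence and the posterior probabilities $P(X_a=1\mid e)$. The junction tree method [2] solves them in time exponential in the treewidth of the moral graph. In general, even approximate inference is NP-hard [3].

Diagnostic networks such as QMR-DT [4] have a layer of diseases and a layer of findings, and a finding may have very many parents. Much work has gone into exploiting the local structure of such CPTs. Examples are Quickscore [5], parent-divorcing [6], the factorization of Díez and Galán [7], and the CP tensor decomposition [8]. Vomlel and Tichavský [9] constructed CP decompositions of noisy-threshold tables whose number of terms is linear in the number of parents.

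These transformations remove the cost of a single large table. They do not remove the cost of the loops formed by overlapping parent sets, and their cost grows as parents are added. This leaves open which noisy-threshold networks admit efficient inference when the treewidth is unbounded.

We answer this question in terms of degrees, for networks whose edge noise is two-sided and whose thresholds are not extreme. Suppose that each disease has at most $d$ observed children. If every finding has at least $Cd\log(d+1)$ parents, approximate inference takes randomized polynomial time. With $cd\log d$ parents and $d$ large, it is NP-hard. Neither bound involves the size of the network.

The reason is that a finding with many parents also has many independent sources of noise, and these smooth its likelihood. The proof removes the diseases in stages and spends about $d$ noisy inputs of a finding at each stage. The number of stages gives the logarithm. The hardness proof shows that with less smoothing, the integrality of the counts can be used to encode Max-Cut.

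The model is defined in Section 2 and the main results are stated in Section 3. Section 4 introduces reduced models, and Section 5 uses them to bound posterior covariances. Section 6 compares the result with the CP decomposition and parent-divorcing. Section 7 reviews other approximate methods and credits the techniques used. The longer proofs are in the appendices.

## 2. Two-layer networks with noisy counts

The diseases $X_1,\dots,X_n\in\{0,1\}$ are independent, with arbitrary priors in $(0,1)$. Unobserved findings are barren and are discarded. Finding $Y_i$ has parent set $pa(i)$ of size $k_i$. Disease $a$ has a set $ch(a)$ of at most $d$ children, where $d\ge1$. We put $k=\min_i k_i$.

As in [9], each edge carries a binary auxiliary variable $X'_{ia}$, called an *input*. The inputs are independent given the diseases, and
$$p^x_{ia}=P(X'_{ia}=1\mid X_a=x).$$
Finding $i$ depends only on the count $S_i=\sum_{a\in pa(i)}X'_{ia}$. Let $\lambda_i(s)$ be the probability of its observed value given $S_i=s$. Then
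$$P(e)=\mathbb E\prod_i\lambda_i(S_i).$$
Throughout the paper $\eta\in(0,1/2)$ is fixed.

**Definition 1.** The network is *$\eta$-noisy* if all $p^x_{ia}$ lie in $[\eta,1-\eta]$.

**Definition 2.** The evidence is *$\eta$-central* if the following hold for every $i$:

- $\lambda_i$ is log-concave, that is, its support is an interval and $\lambda_i(s)^2\ge\lambda_i(s-1)\lambda_i(s+1)$;
- $\lambda_i(\ell_i)\ge\eta$ for some integer $\ell_i\in[\eta k_i,(1-\eta)k_i]$, called the *centre*.

**Example 1.** Let $Y_i=1$ exactly when $S_i\ge\ell$, where $\eta k_i+1\le\ell\le(1-\eta)k_i$. A positive observation has centre $\ell$ and a negative one has centre $\ell-1$. Hence every pattern of observations of such findings is $\eta$-central. The definition also covers logistic soft thresholds with midpoint $\ell$ and positive observations of exactly $\ell$-out-of-$k_i$ functions.

*Remark.* The noise may differ from edge to edge, and edges may be inhibitory. Definition 1 excludes one-sided noise, where $p^0_{ia}=0$. Definition 2 excludes negative observations of the exactly $\ell$-out-of-$k_i$ functions above.

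## 3. The complexity of inference

One step of the Gibbs sampler chooses a disease uniformly and resamples it given the evidence and the other diseases. The required likelihoods are computed in polynomial time by convolution. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

**Theorem 1.** *There is $C_0=C_0(\eta)$ with the following property. Consider an $\eta$-noisy network with $\eta$-central evidence in which $k_i\ge C_0\,d\ln(d+1)$ for all $i$. Then:*

*(A) $\operatorname{Cov}(X\mid e)\preceq\frac32\operatorname{diag}\big(\operatorname{Var}(X_a\mid e)\big)$, and the same holds after conditioning on the values of any set of diseases;*

*(B) the Gibbs sampler has spectral gap at least $1/(2n^{3/2})$;*

*(C) for rational parameters, $P(e)$ and all $P(X_a=x\mid e)$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.*

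**Theorem 2.** *For rational $\eta$ there is $c_0=c_0(\eta)>0$ with the following property. For every sufficiently large $d$ there is $k\ge c_0\,d\ln d$ such that approximating $P(e)$ within a factor of 2 is NP-hard for $\eta$-noisy networks with $\eta$-central evidence and all $k_i=k$. This holds even if all priors are $1/2$, every input is its parent flipped with probability $\eta$, and all findings are threshold functions.*

Part (A) is proved in Section 5. For the proof of Theorem 2 see Appendix D.

*Proof of (B) and (C) from (A).* We use Theorem 1.3 of [10]. For a distribution on $\{0,1\}^n$, let $\Psi$ have zero diagonal and entries
$$\Psi_{ab}=P(X_b=1\mid X_a=1)-P(X_b=1\mid X_a=0).$$
If $\lambda_{\max}(\Psi)\le\kappa<1$ under every conditioning, that theorem gives a spectral gap of at least $\frac1n\prod_{j=1}^{n-1}(1-\kappa/j)$.

Since $\Psi=\operatorname{diag}(\operatorname{Var})^{-1}\operatorname{Cov}-I$, part (A) allows $\kappa=1/2$. The product is then at least $1/(2\sqrt n)$, which proves (B).

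The logarithm of the smallest posterior probability is polynomially bounded in the input length. So we can sample in polynomial time, to any inverse-polynomial accuracy, under any conditioning. Now apply the reduction of [11]. Fix the diseases one at a time to their empirically more likely values, obtaining a configuration $x$. Estimate $P(x\mid e)$ as the product of the successive conditional probabilities, and return $P(x)P(e\mid x)/P(x\mid e)$. Starting with $X_a$ fixed gives the joint probability of $e$ and that value, and hence the marginal. □

## 4. Reduced models and their basic properties

From now on, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\eta$. Put $\psi_i(s)=\lambda_i(\ell_i+s)$, extended by zero to all integers. We may assume $\psi_i(0)^2>\psi_i(-1)\psi_i(1)$. Indeed, we can multiply $\psi_i(s)$ by $\exp(-\varepsilon s^2)$, prove (A), and let $\varepsilon\to0$.

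### 4.1. Reduced models

**Definition 3.** A *reduced model* has a set $U$ of *free* diseases, with priors in $(0,1)$. Finding $i$ has the $f_i=|pa(i)\cap U|$ original inputs from its free parents. It also has some *loose* inputs, which are independent Bernoulli variables with parameters in $[\eta,1-\eta]$. It has $n_i$ inputs in total, with sum $S_i$, and an integer centre $\ell_i\in[0,n_i]$. For integer vectors $t$ we put
$$Z(t)=\mathbb E\prod_i\psi_i(S_i-\ell_i+t_i).$$

The numbers $k_i$ and the functions $\psi_i$ always refer to the original network. We use four operations:

- *Observing a disease* fixes its value and makes its inputs loose.
- *Observing a loose input* removes it and subtracts its value from $\ell_i$.
- *Adding an input* gives a finding one more loose input.
- A *shift* lowers $\ell_i$ by one. It has the effect of adding an input with parameter 1.

Let $m_a$ and $v_a=m_a(1-m_a)$ be the posterior mean and variance of $X_a$. Let $\Sigma$ be the posterior covariance matrix, and let $D=\operatorname{diag}(v_a)$. For a fixed disease, $m_a$ is its value. Inverses of $D$ and sums over $a$ refer to the free diseases.

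Let $\mathbf 1_i$ be the $i$-th unit vector and $m_a(\mathbf 1_i)$ the posterior mean after a shift at $i$. Define
$$r_i=\frac{Z(\mathbf 1_i)}{Z(0)},\qquad H_{ii'}=r_ir_{i'}-\frac{Z(\mathbf 1_i+\mathbf 1_{i'})}{Z(0)},\qquad B_{ia}=r_i\big(m_a(\mathbf 1_i)-m_a\big).$$
The matrix $H$ is a discrete version of the Hessian of $-\ln Z$. The matrix $A$ has columns $A_a$ supported on $ch(a)$, with entries
$$A_{ia}=\frac{p^1_{ia}}{1-p^1_{ia}+p^1_{ia}r_i}-\frac{p^0_{ia}}{1-p^0_{ia}+p^0_{ia}r_i}.$$

For a vector $u$ indexed by findings and a vector $w$ indexed by diseases, put
$$\varphi=u\cdot r+w\cdot m,\qquad g=-Hu+Bw,\qquad \xi=B^Tu+\Sigma w,\qquad \mathcal N=u^THu+w^TDw.$$

A prime marks a quantity in the model that results from an observation. Expectations over outcomes are taken under the posterior. The observed set may itself be chosen at random, independently of all values. Superscripts $(0)$ and $(1)$ refer to fixing one specified disease.

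**Lemma 1.**

*(a) For every observation, $\mathbb E\varphi'=\varphi$, $\mathbb Ev'_a\le v_a$, and*
$$H=\mathbb EH'-\operatorname{Cov}(r'),\qquad g=\mathbb Eg'+\operatorname{Cov}(r',\varphi'),\qquad \xi=\mathbb E\xi'+\operatorname{Cov}(m',\varphi').\tag{1}$$
*In particular, for a free disease $a$ we have $\chi_a:=\varphi^{(1)}-\varphi^{(0)}=\xi_a/v_a$.*

*(b) Adding an input with parameter $p$ to finding $i$ changes $\varphi$ by $pg_i/(1-p+pr_i)$. A shift changes it by $g_i/r_i$.*

*(c) (Exchange.) Fix $X_a=1-x$ and add to each $i\in ch(a)$ an input with parameter $p^x_{ia}$. Apart from the value of $m_a$, the resulting model is the same for $x=0$ and $x=1$.*

*Proof.* Both $Z(t)$ and $Z(t)m_a(t)$ are prior averages of their values after the observation. Hence $r_i$, $Z(\mathbf 1_i+\mathbf 1_{i'})/Z(0)$, $r_im_a(\mathbf 1_i)$ and the posterior moments of $X$ are posterior averages of theirs. This gives (a).

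The operation in (b) replaces $Z(t)$ by $(1-p)Z(t)+pZ(t+\mathbf 1_i)$, and acts in the same way on $Z(t)m_a(t)$. Substitution gives the formula.

In (c), each $i\in ch(a)$ ends up with two new loose inputs, whose parameters are $p^0_{ia}$ and $p^1_{ia}$. □

### 4.2. Admissible models

The induction will observe loose inputs, so we must control how many are spent. Choose $\delta>0$ small enough in terms of $\eta$, and put
$$K=\lceil d/\delta^4\rceil,\qquad\theta=\delta^5/d.$$
Then $d/K\le\delta^4$ and $K\theta\le2\delta$.

Finding $i$ is *heavy* if $f_i>\theta k_i$, and *light* otherwise. Let $W_i$ be the sum of $f_{i'}/k_{i'}$ over the heavy findings $i'$ that share a parent with $i$ in the original network, including $i$ itself if it is heavy. The *reserve* of finding $i$ is
$$R_i(U)=\min\{f_i,\lfloor\theta k_i\rfloor\}+\Big\lceil\frac8\delta\ln\Big(1+\frac{W_i}{\theta}\Big)\Big\rceil.$$
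Neither term increases when $U$ shrinks.

**Definition 4.** A reduced model is *admissible* if, for all $i$,
$$n_i+f_i\le2k_i\qquad\text{and}\qquad\min\{\ell_i,n_i-\ell_i\}\ge\eta k_i/2+KR_i(U).$$
The difference between the two sides of the second inequality is the *surplus* of finding $i$.

Observing a disease preserves admissibility and leaves room to add one input to each of its children. Observing a loose input lowers the surplus by at most one.

Since $W_i\le dk_i$, we have $KR_i\le2\delta k_i+C_\delta\,d\ln(2dk_i)$, where $C_\delta$ depends only on $\delta$. We can therefore choose $C_0$ so large that
$$KR_i\le\eta k_i/2,\qquad K\le\delta\eta k/4,\qquad 3d\exp(-\delta\theta k/8)\le\delta.\tag{2}$$
By the first inequality, the original network is admissible.

**Lemma 2.** *In an admissible model, $r_i\asymp1$ and $H\preceq\operatorname{diag}(C/k_i)$. If $U=\emptyset$, then $H$ is positive definite.*

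For the proof see Appendix A.

## 5. The bound on posterior covariances

**Definition 5.** An admissible model is *regular* if
$$\Sigma\preceq2D,\qquad BD^{-1}B^T\preceq4H,\qquad D^{1/2}A^THAD^{1/2}\preceq4I.$$

The second condition implies $H\succeq0$.

Switching on disease $a$ changes $m_a$ and changes the law of one input of each child. Lemma 1(b) therefore suggests $\chi_a\approx w_a+A_a\cdot g$. The error of this linear approximation, weighted by $v_a$, is
$$\Delta=\xi-Dw-DA^Tg.$$
The main step shows that this error is small.

**Proposition 1.** *Let $\mathcal M$ be regular, and suppose that all admissible models with fewer free diseases are regular. Then $H$ is positive definite in $\mathcal M$, and for all $u,w$,*
$$\sum_a\Delta_a^2/v_a\le C\delta\,\mathcal N.$$

For the proof see Appendices B and C.

**Proposition 2.** *Every admissible model is regular and satisfies $\Sigma\preceq\frac32D$.*

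*Proof.* We use induction on $|U|$. The case $U=\emptyset$ is Lemma 2.

Suppose first that the model is regular. Put
$$\hat A=H^{1/2}AD^{1/2},\qquad\hat B=H^{-1/2}BD^{-1/2},\qquad\hat\Sigma=D^{-1/2}\Sigma D^{-1/2}.$$
Take $\delta$ so small that $C\delta\le1/100$ in Proposition 1. The choices $w=0$ and $u=0$ give, in operator norm,
$$\|\hat B+\hat A\|\le0.1,\qquad\|\hat\Sigma-I-\hat A^T\hat B\|\le0.1.$$
Since $\|\hat A\|\le2$, it follows that $\hat\Sigma+\hat A^T\hat A\preceq1.3\,I$. Both summands are positive semidefinite. Hence $\|\hat\Sigma\|\le1.3$, $\|\hat A\|^2\le1.3$ and $\|\hat B\|\le1.3$. So a regular model satisfies all three conditions strictly.

Now take any admissible model and multiply its priors by $z\in(0,1]$. This does not affect admissibility. As $z\to0$, each $v_a$ has order $z$, the entries of $B$ have order at most $z$, and the off-diagonal entries of $\Sigma$ have order at most $z^2$. By Lemma 2, $H$ tends to a positive definite matrix. So the model is regular for small $z$.

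The set of $z$ for which the model is regular is closed in $(0,1]$. By the strict inequalities above it is also open. It therefore contains $z=1$. □

The original network and all its conditionings are admissible. This proves Theorem 1(A).

## 6. Comparison with the CP decomposition and parent-divorcing

The CP decomposition replaces each observed finding by an auxiliary variable joined to its parents. The decompositions of [9] are exact and need no assumption on the noise. However, the transformed graph is the original bipartite graph, and the graph produced by parent-divorcing contains it as a minor. With either transformation, the total table size is at least exponential in the treewidth of that graph.

**Example 2.** Let the findings be the vertices of a $k$-regular expander, and let the diseases be its edges, so that $d=2$. For fixed $k$ the treewidth is linear in $n$, and both methods produce tables of exponential size. If $k\ge2C_0\ln3$, Theorem 1 applies for all $\eta$-noisy parameters and all $\eta$-central evidence.

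The two approaches are thus complementary. The CP decomposition gives exact answers on graphs of small treewidth. Theorem 1 gives approximate answers on arbitrary graphs with large parent sets.

## 7. Relationship to other approximate methods

Kearns and Saul [12] and Ng and Jordan [13] observed that averaging over many parents simplifies inference in two-layer networks. They bound the error of particular approximations in networks with small weights, and their accuracy is tied to the size of the network. In Theorem 1 the degrees may stay constant while the network grows, and the accuracy is arbitrary.

The closest result under a pure degree condition is due to Moitra [14]. He samples the posterior of networks of AND and OR findings when $k\gtrsim\log d$, for uniform priors and a restricted class of observations. The counting local lemma behind that result is now known up to a constant factor [15]. It requires each constraint to hold with probability close to one. An observation in our setting may have probability $1/2$, or probability exponentially small in $k_i$. Barvinok [16] treats Gaussian penalties on sparse linear equations, in quasi-polynomial time and with a restriction on the priors.

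For pairwise models, spectral conditions give rapid mixing under all priors [17, 18]. Chen et al. [19] give a local matrix criterion for general distributions on downward closed families. We know of no way to obtain Theorem 1 from these criteria directly.

Several tools are borrowed. The passage from covariances to mixing is from [10]. Following covariances through random observations comes from localization schemes [20] and their trickle-down equations [21]. Lemma 6 is the discrete Bochner argument of [22]; see also [19]. The periodic effect used in Appendix D is the one measured by the smoothing parameter of a lattice [23]. The ingredients specific to the present proof are the use of the exchange identity to estimate $\Delta$, and the reserve, which makes the induction independent of $n$.

## 8. Conclusions

For two-layer networks with two-sided edge noise and central log-concave evidence, the number of parents that guarantees efficient approximate inference has order $d\log d$, unless NP = RP. Above this order the ordinary Gibbs sampler suffices, whatever the treewidth and the priors.

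The constant $C_0$ from the proof is large, and we make no claim about networks of the size of QMR-DT. The proof does not cover one-sided noise, or evidence that forces a count close to $0$ or $k_i$. These cases and the best constant remain open.

## Appendix A. Proof of Lemma 2

**Lemma 3.** *Let $\rho$ be the law of a sum $S$ of $N$ independent Bernoulli variables $y_j$ with parameters in $[\eta,1-\eta]$. Put $\beta(s)=(s+1)\rho(s+1)/\rho(s)$. Then $\beta(s)\asymp N-s$ and $0\le\beta(s)-\beta(s+1)\le C$.*

*Proof.* Let $o_j\asymp1$ be the odds of $y_j$. Then $\beta(s)=\sum_jo_jP(y_j=0\mid S=s)$, which gives the first claim. The law of $S-y_j$ is log-concave, so $P(y_j=1\mid S=s)$ is nondecreasing in $s$. The increments of these probabilities sum to one over $j$. This gives the second claim. □

*Proof of Lemma 2.* By Lemma 1(a), applied to the observation of all diseases, it suffices to treat $U=\emptyset$. The findings are then independent and $H$ is diagonal.

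Consider one finding, with $N=n_i\asymp k_i$ inputs and centre $\ell\in[\eta N/4,(1-\eta/4)N]$. Write $\lambda(s)=\psi_i(s-\ell)$, so that $Z(t)=\sum_s\lambda(s)\rho(s-t)$.

By Lemma 3 there is $c\in(0,\eta/12)$ such that $\rho(s+1)/\rho(s)$ is at least 2 for $s\le3cN$ and at most $1/2$ for $s\ge(1-3c)N$. If $s'$ lies between $s$ and $\ell$, log-concavity gives
$$\lambda(s')\ge\min\{\lambda(s),\lambda(\ell)\}\ge\eta\lambda(s).$$
Compare each term having $s\notin[cN,(1-c)N]$ with the term $\lceil cN\rceil$ places closer to $\ell$. For $t\in\{0,1,2\}$, this shows that these terms form an exponentially small fraction of $Z(t)$.

For the remaining $s$, Lemma 3 gives $\rho(s-1)\asymp\rho(s)$ and $\rho(s)\rho(s-2)\ge(1-C/N)\rho(s-1)^2$. Hence $r_i\asymp1$. By Cauchy–Schwarz, $Z(0)Z(2)\ge(1-C/N)Z(1)^2$, so $H_{ii}\le C/k_i$.

Finally, the Cauchy–Binet formula gives
$$Z(1)^2-Z(0)Z(2)=\sum_{s<s'}\big[\lambda(s+1)\lambda(s')-\lambda(s)\lambda(s'+1)\big]\big[\rho(s)\rho(s'-1)-\rho(s-1)\rho(s')\big].$$
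All brackets are nonnegative, and both are positive for $(s,s')=(\ell-1,\ell)$. Thus $H_{ii}>0$. □

## Appendix B. Estimates for regular models

In Appendices B and C we assume the hypotheses of Proposition 1. A *smaller* model is an admissible model with fewer free diseases than $\mathcal M$. The lemmas below are applied to $\mathcal M$ and to smaller models, all of which are regular. We write $\|\cdot\|_J$ for the Euclidean norm on the coordinates in $J$.

For a free disease $a$ put
$$\mathcal E_a=\xi_a^2/v_a+v_aw_a^2+v_a(A_a\cdot g)^2+\|g\|^2_{ch(a)}.$$

**Lemma 4.** *In a regular model, $\sum_ik_ig_i^2\le C\mathcal N$ and $\sum_a\mathcal E_a\le C\mathcal N$.*

*Proof.* The first two conditions of regularity give $\|D^{-1/2}\xi\|\le4\sqrt{\mathcal N}$. The second also gives
$$|z\cdot g|\le3\sqrt{\mathcal N}\sqrt{z^THz}\quad\text{for all }z.$$
Taking $z_i=k_ig_i$ and using Lemma 2 bounds $\sum_ik_ig_i^2$, which dominates $\sum_a\|g\|_{ch(a)}^2$. Taking $z=ADA^Tg$ and using the third condition bounds $\sum_av_a(A_a\cdot g)^2$. □

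Call two models with the same free diseases *close* if their quantities $r,m$ and $\tilde r,\tilde m$ satisfy
$$\|r-\tilde r\|\le\frac{C\sqrt d}k,\qquad\max_b|\operatorname{logit}m_b-\operatorname{logit}\tilde m_b|\le\frac{Cd}k,\qquad\sum_b\frac{(m_b-\tilde m_b)^2}{v_b}\le\frac{Cd}k.\tag{B.1}$$
Here $b$ ranges over the free diseases.

**Lemma 5.**

*(a) Let $|J|\le d$. For each $i\in J$ fix one operation, either a shift or the addition of an input. For $s\in\{0,1\}^J$, let $\mathcal M_s$ result from $\mathcal M_0$ by the operations with $s_i=1$. If all $\mathcal M_s$ are smaller models, they are pairwise close. If the operations are shifts, then for all $s,s^*\in\{0,1\}^J$,*
$$Z(s)=Z(0)\exp(O(d/k))\prod_{i\in J}r_i(s^*)^{s_i}.\tag{B.2}$$

*(b) The two models obtained from $\mathcal M$, or from a smaller model, by fixing one disease at 0 and at 1 are close.*

*Proof.* Suppose that $F:\{0,1\}^J\to\mathbb R$ satisfies $\sum_{i:s_i=0}(F(s+\mathbf 1_i)-F(s))^2\le L^2$ for all $s$. Then
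$$|F(s)-F(0)|\le2L\sqrt d.\tag{B.3}$$
To see this, follow a uniformly random increasing path from $0$ to $s$. When $j$ steps remain, the expected absolute increment is at most $L/\sqrt j$.

Apply (B.3) to $F=u\cdot r$ with $\|u\|=1$. Lemmas 1(b), 2 and 4 allow $L=C/k$. This proves the first bound of (B.1) in case (a).

By Lemma 1(c), the two models in (b) are the bottom vertices of two cubes of smaller models with a common top vertex. So each bound in (B.1) holds in case (b) once it is proved in case (a).

An operation with parameter $p$ at finding $i$ changes $\operatorname{logit}m_b$ by
$$\ln\frac{1-p+pr_i^{(1)}}{1-p+pr_i^{(0)}},$$
where the superscripts refer to $X_b$. The first bound in case (b) allows $L=C\sqrt d/k$ in (B.3). This proves the second bound.

In particular, $D$ varies only by a constant factor over the cube. For $F=w\cdot m$, Lemma 4 therefore allows $L^2=Cw^TDw/k$. The third bound follows by duality.

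For (B.2), apply (B.3) to $F(s)=\ln Z(s)-\sum_is_i\ln r_i(s^*)$, with $L=C\sqrt d/k$. □

**Lemma 6.** *Observe a set of loose inputs $y=(y_j)$, and suppose that all outcomes are regular. Put $\nabla_jF(y)=F(y+\mathbf 1_j)-F(y)$ if $y_j=0$, and $\nabla_jF(y)=0$ otherwise. Then, for every $F$,*
$$\operatorname{Var}F\le C\sum_j\mathbb E(\nabla_jF)^2.\tag{B.4}$$
*If at most $2\delta k_i$ inputs of each finding $i$ are observed, then for all $u,w$,*
$$\operatorname{Var}\varphi'\le C\delta\mathcal N,\qquad\mathbb E\mathcal N'\le2\mathcal N.\tag{B.5}$$

*Proof.* Let $\nu$ be the posterior law of $y$, extended by zero outside the cube. Put
$$c_j=\frac{\nu(y+\mathbf 1_j)}{\nu(y)},\qquad c_{jj'}=\frac{\nu(y+\mathbf 1_j+\mathbf 1_{j'})}{\nu(y)}.$$
Let $\mathcal L$ generate the reversible chain that switches input $j$ on at rate $c_j$ and off at rate 1. Expanding the square and using $\nu(y)c_j=\nu(y+\mathbf 1_j)$ gives
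$$\mathbb E(\mathcal LF)^2=\mathbb E\Big[\sum_jc_j(\nabla_jF)^2+\sum_{j\ne j'}c_{jj'}(\nabla_j\nabla_{j'}F)^2+\sum_{j,j'}(c_jc_{j'}-c_{jj'})\nabla_jF\,\nabla_{j'}F\Big].$$

Let input $j$ have prior odds $o_j$ and belong to finding $i(j)$. For inputs that are off, $c_j=o_jr'_{i(j)}\asymp1$. On these inputs, the matrix $(c_jc_{j'}-c_{jj'})$ equals $(o_jo_{j'}H'_{i(j)i(j')})$ plus a nonnegative diagonal matrix. So the last sum is nonnegative. Taking $F$ to be an eigenfunction shows that the spectral gap is at least 1, which gives (B.4).

For the second claim, (B.4) and Lemmas 1(b) and 4 give $\operatorname{Var}\varphi'\le C\delta\,\mathbb E\mathcal N'$. Taking $w=0$ and using (1) yields $\mathbb EH'\preceq2H$. Together with $\mathbb ED'\preceq D$, this proves (B.5). □

**Lemma 7.** *Suppose that an observation in a regular model satisfies (B.5) for all $u,w$. Put*
$$\tilde\Delta_a=\mathbb E\xi'_a-v_aw_a-v_aA_a\cdot\mathbb Eg'.$$
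*Then $\sum_a(\Delta_a-\tilde\Delta_a)^2/v_a\le C\delta^2\mathcal N$.*

*Proof.* By (1), $z\cdot(\Delta-\tilde\Delta)=\operatorname{Cov}(\varphi'_*,\varphi')$, where $\varphi_*$ corresponds to the pair $(u_*,w_*)=(-ADz,z)$. Regularity gives $\mathcal N_*\le5z^TDz$. Now apply Cauchy–Schwarz and (B.5). □

## Appendix C. Proof of Proposition 1

We first treat diseases whose children all have inputs to spare.

**Lemma 8.** *In a smaller model, let $\mathcal F$ be a set of findings, each with at least $K$ loose inputs and surplus at least $K$. Then*
$$\sum_{a:\,ch(a)\subseteq\mathcal F}\Delta_a^2/v_a\le C\delta\mathcal N.$$

*Proof.* Observe $K$ loose inputs of each $i\in\mathcal F$, and let $T_i$ be their sum. The outcome is a smaller model that depends only on $T$, and Lemma 6 applies. The posterior law of $T$ is
$$\nu(T)\propto Z_T\prod_i\rho_i(T_i),$$
where $\rho_i$ is the prior law of $T_i$ and $Z_T$ is the value of $Z(0)$ in the outcome.

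Fix $a$ with $J=ch(a)\subseteq\mathcal F$. We drop the index $a$ from $m,v,\xi,\chi$ and $\mathcal E$. By Lemmas 4, 6 and 7, it suffices to prove
$$|\tilde\Delta_a|\le C\epsilon,\qquad\text{where }\epsilon=\sqrt{\delta\,v\,\mathbb E\mathcal E'}.\tag{C.1}$$

For $i\in J$, $x\in\{0,1\}$ and $t\in[0,1]$ put
$$q_i^x=\frac{p^x_{ia}r_i}{1-p^x_{ia}+p^x_{ia}r_i},\qquad q^t=(1-t)q^0+tq^1.$$
These numbers are bounded away from 0 and 1, and $q_i^1-q_i^0=A_{ia}r_i$. Let $P_t$ be the product distribution on $\{0,1\}^J$ with mean $q^t$. With $\beta_i$ defined from $\rho_i$ as in Lemma 3, put
$$\gamma_i(T)=\frac{\nu(T+\mathbf 1_i)}{\nu(T)}=\frac{\beta_i(T_i)\,r'_i}{T_i+1}.$$

*Step 1: typical outcomes.* Define
$$\Gamma(T)=\frac{\|T-\mathbb ET\|_J}K+\|r'-r\|_J+|\operatorname{logit}m'-\operatorname{logit}m|+\|\gamma-1\|_J+\sum_{x=0,1}|q^x\cdot(\gamma-1)|,$$
and let $\mathcal B=\{\Gamma>\delta/2\}$. We claim that
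$$\nu(\mathcal B)\le C\delta^2,\qquad\mathbb E\big[1_{\mathcal B}\,(v'/v+v/v')\big]\le C\delta.\tag{C.2}$$

Each observed input has conditional odds $\asymp1$. So $\mathbb ET_i/K$ is bounded away from 0 and 1.

Put $G_i=\beta_i(T_i)r'_i-T_i$. The formula for $\gamma_i$ gives $\mathbb EG_i=0$. For $z$ supported on $J$, raising $T_{i'}$ by one changes $z\cdot G$ by $O(|z_{i'}|+|(H'\tilde z)_{i'}|)$, where $\tilde z_i=z_i\beta_i(T_i)$. We have $\|H'\tilde z\|\le C(K/k)\|z\|$. So (B.4) bounds both $\operatorname{Var}(z\cdot G)$ and $\operatorname{Var}(z\cdot T)$ by $CK\|z\|^2$.

By (1) and Lemma 2, $\mathbb E\|r'-r\|_J^2\le Cd/k$.

Column $a$ of $B'$ equals $v'(r'^{(1)}-r'^{(0)})$, which has norm at most $Cv'\sqrt d/k$ by Lemma 5(b). Let $F$ be $m'$, $1-m'$, or the reciprocal of either. Then (B.4) gives $\operatorname{Var}F\le C(Kd/k^2)\,\mathbb EF^2$, and hence
$$\operatorname{Var}F\le C\delta^4(\mathbb EF)^2.\tag{C.3}$$

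Thus each of the following has second moment at most $C\delta^4$:
$$\frac{\|T-\mathbb ET\|_J}K,\quad\frac{\|G\|_J}K,\quad\sum_{i\in J}\frac{q_i^xG_i}{\mathbb ET_i+1},\quad\|r'-r\|_J,\quad\frac{m'}m-1,\quad\frac{1-m'}{1-m}-1.$$
Let $c>0$ be a small constant depending on $\eta$. Outside an event of probability $C\delta^2$, all these quantities are at most $c\delta$ in absolute value. In that case
$$\gamma_i-1=\frac{G_i-1}{T_i+1}=\frac{G_i}{\mathbb ET_i+1}+O\Big(\frac{|G_i|\,|T_i-\mathbb ET_i|}{K^2}+\frac1K\Big).$$
The error terms sum to $O(\delta^2)$ over $J$, so $\Gamma\le\delta/2$. This proves the first part of (C.2).

Outside $\mathcal B$, the ratios $m'/m$, $(1-m')/(1-m)$ and $v'/v$ are $1+O(\delta)$. Since $1/v'=1/m'+1/(1-m')$, the bound (C.3) for the reciprocals gives $\mathbb E[v/v']\le1+C\delta$. Also $\mathbb E[v'/v]\le1$. Subtracting the contribution from outside $\mathcal B$ proves the second part.

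*Step 2: changes of measure.* Call $T$ *good* if $\Gamma(T)\le\delta$. Let $s\in\{0,1\}^J$. If $\Gamma(T)\le2\delta$, then $T\pm s$ are possible outcomes, and Lemmas 3 and 5(a) give
$$|\Gamma(T\pm s)-\Gamma(T)|\le C\delta^4.$$

Put $h(T,s)=\nu(T-s)/\nu(T)$ if $T-s$ is good, and $h(T,s)=0$ otherwise. For every function $\Phi$,
$$\mathbb E\big[1_{\rm good}(T)\,\mathbb E_{s\sim P_t}\Phi(T+s,s)\big]=\mathbb E\,\mathbb E_{s\sim P_t}\big[h(T,s)\Phi(T,s)\big].\tag{C.4}$$
The function $h$ vanishes if $\Gamma(T)>2\delta$, and it never vanishes if $T\notin\mathcal B$. Where it is nonzero, Lemma 3 and (B.2) give
$$h=\exp\big(-s\cdot\ln\gamma(T)+O(\delta^4)\big)=\exp\big(-(s-q^t)\cdot\ln\gamma(T)+O(\delta)\big).$$

For good $T$, apply the exchange operation of Lemma 1(c) to the outcome $T$. Let $Q_x^T$ be the posterior law of the added inputs:
$$Q_x^T(s)\propto Z_{T+s}\;P(X_a=1-x\mid\text{outcome }T+s)\prod_{i\in J}(p^x_{ia})^{s_i}(1-p^x_{ia})^{1-s_i}.$$
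By Lemma 5(a) and Hoeffding's lemma, for any $T^*$ in the cube $T+\{0,1\}^J$,
$$\frac{Q_x^T(s)}{P_x(s)}=\exp\Big((s-q^x)\cdot\ln\frac{r'(T^*)}r+O(\delta^2)\Big).\tag{C.5}$$

In both exponentials, the vector of logarithms has norm $O(\delta)$ on $J$. Hoeffding's lemma therefore gives
$$\mathbb E_sh^2\le C\ \text{ for all }T,\qquad\mathbb E_s(h-1)^2\le C\delta^2\ \text{ for }T\notin\mathcal B,\tag{C.6}$$
under every $P_t$. The same two bounds hold under $P_x$ for the weight $h(T,s)\,Q_x^{T-s}(s)/P_x(s)$.

*Step 3: the exchange identity.* Write $Q_x[F]=\sum_sQ_x^T(s)F(T+s)$, and define $P_x[F]$ in the same way. Observing the added inputs and using Lemma 1(a),(c) gives
$$Q_0[\varphi'+(1-m')\chi']-w_a=Q_1[\varphi'-m'\chi'].$$
Equivalently,
$$Q_0[(1-m')\chi']+Q_1[m'\chi']-w_a=Q_1[\varphi']-Q_0[\varphi'].\tag{C.7}$$
We multiply (C.7) by $v\,1_{\rm good}(T)$ and take expectations.

By (C.4) and (C.6), the first two terms on the left give $v\,\mathbb E[\omega\chi']$. Here $\omega(T)$ is bounded and equals $1+O(\delta)$ outside $\mathcal B$. By (C.2),
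$$|v\,\mathbb E[\omega\chi']-\mathbb E\xi'|^2\le\mathbb E\frac{(v\omega-v')^2}{v'}\cdot\mathbb E[v'\chi'^2]\le C\epsilon^2.$$
The third term gives $-vw_a+O(\delta^2v|w_a|)$, and $vw_a^2\le2\,\mathbb E\mathcal E'$. So the left side becomes
$$\mathbb E\xi'-vw_a+O(\epsilon).$$

On the right, (C.5), the Efron–Stein inequality and Lemma 1(b) give
$$|Q_x[\varphi']-P_x[\varphi']|\le C\delta\sqrt{P_x[\|g'\|_J^2]}.$$
By (C.4) and (C.6), replacing $Q_x$ with $P_x$ therefore costs $O(\epsilon)$.

Put $\zeta_i=(1-s_i)/(1-q_i^t)$. Differentiation in $t$ gives
$$P_1[\varphi']-P_0[\varphi']=\int_0^1\sum_{i\in J}A_{ia}r_i\;\mathbb E_{s\sim P_t}\Big[\zeta_i\,\frac{g'_i(T+s)}{r'_i(T+s)}\Big]\,dt.$$
After (C.4), the integrand becomes $\mathbb E\sum_i(A_{ia}r_i/r'_i)\,g'_i\,\mathbb E_s[h\zeta_i]$.

Under $P_t$ the $\zeta_i$ are independent, bounded and have mean one. With $\bar h=\mathbb E_sh$, Bessel's inequality gives
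$$\sum_i(\mathbb E_s[h\zeta_i]-\bar h)^2\le C\operatorname{Var}_sh.$$
Both $A_{ia}$ and $A_{ia}r_i/r'_i$ differ from $A'_{ia}$ by $O(|r'_i-r_i|)$. So the integrand equals
$$A_a\cdot\mathbb Eg'+\mathbb E\big[(\bar h-1)A'_a\cdot g'\big]+O\Big(\mathbb E\big[\big(\sqrt{\operatorname{Var}_sh}+\|r'-r\|_J\big)\|g'\|_J\big]\Big).$$
By (C.2) and (C.6), $\mathbb E[(\bar h-1)^2v/v']\le C\delta$ and $\mathbb E\operatorname{Var}_sh\le C\delta^2$. Cauchy–Schwarz now shows that the last two terms, multiplied by $v$, are $O(\epsilon)$.

The right side thus becomes $vA_a\cdot\mathbb Eg'+O(\epsilon)$. This proves (C.1). □

*Proof of Proposition 1.* We may assume $U\ne\emptyset$. Observe a random set $\mathcal O$ that contains each free disease independently with probability $\delta$. Primes now refer to this observation.

*Step 1: the observation satisfies (B.5).* Give each free disease an exponential clock of rate one. Observe the disease when its clock rings, and stop at time $-\ln(1-\delta)\le2\delta$. Every intermediate model is regular. By Lemma 1(a), $\varphi_\tau$ is a martingale and
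$$\frac d{d\tau}\operatorname{Var}\varphi_\tau=\mathbb E\sum_a\frac{\xi_{a,\tau}^2}{v_{a,\tau}}.\tag{C.8}$$

For $w=0$ the right side is at most $4\,\mathbb E[u^TH_\tau u]$. By (1) and Gronwall's inequality, $\mathbb EH_\tau\preceq\exp(4\tau)H\preceq2H$. All diseases are observed with positive probability, so Lemma 2 shows that $H$ is positive definite.

For general $w$ we obtain $\mathbb E\mathcal N_\tau\le2\mathcal N$. Then (C.8) and Lemma 4 give (B.5). By Lemma 7, it remains to show that $\sum_a\tilde\Delta_a^2/v_a\le C\delta\mathcal N$.

*Step 2: reduction to outcomes in which $a$ is free.* Let $\mathbb E_a$ denote expectation given $a\notin\mathcal O$. Apply (1) to the additional observation of $X_a$:
$$\mathbb E[g'\mid a\in\mathcal O]=\mathbb E_a\big[g'-(r'^{(1)}-r'^{(0)})\,\xi'_a\big].$$
By Lemma 5(b), $A_a\cdot(r'^{(1)}-r'^{(0)})=O(d/k)$. Also $\mathbb E\xi'_a=(1-\delta)\mathbb E_a\xi'_a$. Therefore
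$$\tilde\Delta_a=\mathbb E_a\Big[\Delta'_a+(v'_a-v_a)(w_a+A'_a\cdot g')+v_a(A'_a-A_a)\cdot g'\Big]+O\big(\delta\,\mathbb E_a|\xi'_a|\big).\tag{C.9}$$

Run the clocks of all diseases other than $a$. Observing $b$ changes $m_a$ by a jump with mean zero and variance $\Sigma_{ab}^2/v_b$. Since $\Sigma_{ab}=v_a(m_b^{(1)}-m_b^{(0)})$, Lemma 5(b) gives
$$\sum_{b\ne a}\Sigma_{ab}^2/v_b\le Cv_a^2\,d/k.$$
The same lemma shows that each jump changes $m_a$ and $1-m_a$ by a factor $1+O(d/k)$. Hence $1/m_a$ and $1/(1-m_a)$ have relative drift $O(d/k)$, and $\mathbb E_a[1/v'_a]\le(1+Cd/k)/v_a$. Since $\mathbb E_av'_a\le v_a$, it follows that
$$\mathbb E_a\big[(v'_a-v_a)^2/v'_a\big]\le Cv_a\,d/k.$$

By (1) and Lemma 2, $\mathbb E_a\|A'_a-A_a\|^2\le Cd/k$. Applying Cauchy–Schwarz to (C.9) yields
$$\tilde\Delta_a^2/v_a\le C\delta\,\mathbb E_a\mathcal E'_a+C(\mathbb E_a|\Delta'_a|)^2/v_a.\tag{C.10}$$
By Lemma 4 and (B.5), $\sum_a\mathbb E_a\mathcal E'_a\le C\mathcal N$. It remains to sum the last term of (C.10).

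Call $a$ *weak* if all its children are light in $\mathcal M$, and *strong* otherwise.

*Step 3: strong diseases.* Put $p=\exp(-\delta\theta k/8)$. By Chernoff's bound, a heavy finding loses at least a fraction $\delta/2$ of its free parents, except with probability $p$.

Let $a$ be strong and $i\in ch(a)$. Then $W_i>\theta$. By Markov's inequality, except with probability $2p$, the heavy findings that fail to lose this fraction carry at most half of $W_i$. In that case $W'_i\le(1-\delta/4)W_i$. The quantity $\ln(1+W_i/\theta)$ then falls by at least $\delta/8$. So the reserve falls by at least one, and the new surplus is at least $K$.

If $i$ has fewer than $K$ loose inputs in $\mathcal M$, then $f_i\ge\eta k_i/2$, so $i$ is heavy. By (2), it gains at least $K$ loose inputs, except with probability $p$.

Let $\mathcal S_a$ be the event that, for every $i\in ch(a)$, the reserve falls and at least $K$ loose inputs are present. This event depends only on $\mathcal O$ and implies $\mathcal O\ne\emptyset$. By (2), it fails with probability at most $3dp\le\delta$.

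We have $\mathbb E[v'_a\mid\mathcal O]\le v_a$ and $\Delta_a'^2/v'_a\le3\mathcal E'_a$. Cauchy–Schwarz therefore gives
$$(\mathbb E_a|\Delta'_a|)^2/v_a\le2\,\mathbb E_a\big[1_{\mathcal S_a}\Delta_a'^2/v'_a\big]+C\delta\,\mathbb E_a\mathcal E'_a.$$
Apply Lemma 8 to each outcome with $\mathcal O\neq\emptyset$. The sum over strong $a$ is then at most $C\delta\mathcal N$.

*Step 4: weak diseases.* For these we use
$$(\mathbb E_a|\Delta'_a|)^2/v_a\le2\,\mathbb E_a\big[v'_a(\chi'_a-w_a)^2\big]+2\,\mathbb E_a(A'_a\cdot g')^2.\tag{C.11}$$
In every outcome, Lemma 4 gives
$$\sum_{a\text{ weak}}(A'_a\cdot g')^2\le Cd\sum_i\theta k_ig_i'^2\le C\delta^5\mathcal N'.$$
This handles the second term.

A light finding has at least $(\eta-\theta)k_i\ge K\theta k_i$ loose inputs in $\mathcal M$. So we can choose, in advance, disjoint sets $I_{ia}$ of $K$ loose inputs of finding $i$, one for each weak $a$ and each $i\in ch(a)$.

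After observing $\mathcal O$, also observe the inputs in $I_{ia}$ for all weak $a\in\mathcal O$ and $i\in ch(a)$. Mark the result by double primes. The reserve of a light finding falls by at least one for each observed parent, so all outcomes are admissible. They are also regular, and Lemma 6 applies conditionally on the primed model. We write $\mathbb E'$, $\operatorname{Var}'$ and $\operatorname{Cov}'$ for conditional moments.

Let $a\in\mathcal O$ be weak, with observed value $x$. Let $\pi_j$ be the prior law of input $j$, and let $\pi^*_{ia}$ be the Bernoulli law with parameter $p^{1-x}_{ia}$. Put
$$\Lambda_a=\prod_{i\in ch(a)}\frac1K\sum_{j\in I_{ia}}\frac{\pi^*_{ia}(y_j)}{\pi_j(y_j)},\qquad\Omega_a=\frac{\operatorname{Cov}'(\Lambda_a,\varphi'')}{\mathbb E'\Lambda_a}.$$

The functions $\Lambda_a$ depend on disjoint sets of at most $dK$ inputs, and $|\nabla_j\Lambda_a|\le C\Lambda_a/K$. So (B.4) gives first $\mathbb E'\Lambda_a^2\le2(\mathbb E'\Lambda_a)^2$, and then
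$$\operatorname{Var}'\Big(\sum_az_a\frac{\Lambda_a}{\mathbb E'\Lambda_a}\Big)\le C\frac dK\|z\|^2.$$
By duality and (B.5),
$$\sum_{a\in\mathcal O\text{ weak}}\Omega_a^2\le C\delta^5\mathcal N'.\tag{C.12}$$

Expand the product defining $\Lambda_a$. Each term reweights the model by changing the parameter of one input in each $I_{ia}$ to $p^{1-x}_{ia}$. As in Lemma 1(c), the reweighted model does not depend on $x$, apart from $m_a$.

Now $\varphi'+\Omega_a=\mathbb E'[\Lambda_a\varphi'']/\mathbb E'\Lambda_a$ is the average of $\varphi$ over these models, weighted by their values of $Z(0)$. So $\varphi'+\Omega_a-w_ax$ is the same for $x=0$ and $x=1$.

In the model where only $\mathcal O\setminus\{a\}$ has been observed, this says that $\chi'_a-w_a=\Omega_a^{(0)}-\Omega_a^{(1)}$. Since $v'_a\le\min\{m'_a,1-m'_a\}$, we get
$$\mathbb E_a\big[v'_a(\chi'_a-w_a)^2\big]\le2\,\mathbb E[\Omega_a^2\mid a\in\mathcal O]=\frac2\delta\,\mathbb E\big[1_{a\in\mathcal O}\,\Omega_a^2\big].$$
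By (C.12), the sum over weak $a$ is at most $C\delta^4\mathcal N$. Together with (C.10), (C.11) and Step 3, this completes the proof. □

## Appendix D. Proof of Theorem 2

For a cubic graph $G$ on $N$ vertices, let $u(G)$ be the least number of edges left uncut by a bipartition. There is a constant $\varepsilon_0>0$ such that approximating $u(G)$ within $\varepsilon_0N$ is NP-hard [24]. We reduce from this problem. The notation of this appendix is local.

Put $b=2(1-2\eta)^2/\pi$ and $c_0=b/(2000\pi^2)$. Let $k$ be the least odd integer that is at least $c_0d\ln d$. Let $q$ be the largest power of two not exceeding $d^{1/100}$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $G$. We write binary variables as signs.

*Pairs of findings.* Take an even number, at most $q^5$, of diseases, and let $y$ be their sum. Take an even integer $\tau$ with $|\tau|\le q$. A *pair* consists of two findings with these parents and threshold $(k+1-\tau)/2$, one observed positive and the other negative. Each is given private parents so that it has $k$ parents in total.

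The private parents contribute independent fair inputs, with an odd sum $V$. For even $z=O(q^5)$, Stirling's formula gives
$$2P(V+z>0)-1=\operatorname{sign}(z)\,P(|V|<|z|)=\sqrt{2/(\pi k)}\,\big(z+O(q^{15}/k)\big).$$
The sum of the other inputs has mean $(1-2\eta)y$. Put $\tilde\tau=\tau/(1-2\eta)$. Averaging over these inputs shows that the likelihood of the pair is
$$\tfrac14\exp\big(-b(y+\tilde\tau)^2/k+O(q^{20}/k^2)\big).\tag{D.1}$$
We use at most $d$ pairs per vertex of $G$, so the errors total $o(1)$ per vertex.

*Vertices.* Each vertex receives $q$ blocks of $q^4$ diseases, with sums $2z_0,\dots,2z_{q-1}$. Let $(h_{ij})_{0\le i,j<q}$ be the Sylvester–Hadamard matrix, whose row 0 and column 0 consist of ones.

For each $i\ge1$ create $R=\lfloor d/(4q)\rfloor$ pairs. Their shared parents are block 0 and the $q/2$ blocks $j$ with $h_{ij}=-1$. Let $\tau$ be an even integer nearest to $(1-2\eta)q/2$. Put
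$$\sigma=2z_0/q,\qquad t=(2z_0+\tilde\tau)/q=\sigma+\tfrac12+O(1/q).$$

In row $i$ we have $y+\tilde\tau=\sum_{j\ge1}(1-h_{ij})(z_j+t)$. By orthogonality of the columns and (D.1), these pairs have joint likelihood
$$4^{-R(q-1)}\exp\Big(-\kappa\sum_{j\ge1}(z_j+t)^2-\kappa\Big(\sum_{j\ge1}(z_j+t)\Big)^2+o(1)\Big),\qquad\kappa=\frac{Rbq}k.\tag{D.2}$$
The choice of $c_0$ gives $\pi^2/\kappa=(1+o(1))(\ln d)/500$. Hence $\exp(-\pi^2/\kappa)\ge q^{-1/4}$ for large $d$.

Let $\Theta(t)$ be the prior average of the joint likelihood over $z_1,\dots,z_{q-1}$. Put
$$\vartheta(t)=\sum_{z\in\mathbb Z}\exp\big(-\kappa(z+t)^2\big),\qquad p_0=P(z_j=0),\qquad W=4^{-R(q-1)}\big(p_0\vartheta(0)\big)^{q-1}.$$

By Poisson summation, $\vartheta(t)$ is proportional to $1+2\sum_{j\ge1}\exp(-\pi^2j^2/\kappa)\cos(2\pi jt)$. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. It follows that $\vartheta(t)/\vartheta(0)\le1-q^{-1/4}\langle t\rangle^2$. Drop the second square in (D.2) and bound each prior probability by $p_0$. This gives
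$$\Theta(t)\le2W\exp\big(-\sqrt q\,\langle t\rangle^2\big).\tag{D.3}$$

If $\sigma=\pm1/2$, then $t=t_0+O(1/q)$ with $t_0\in\{0,1\}$. Keep only the terms for which the numbers $z'_j=z_j+t_0$ satisfy $\sum_{j\ge1} z'_j=0$ and $|z'_j|\le q$. Their prior probabilities are $(1-o(1))p_0^{q-1}$, and their exponents in (D.2) are $-\kappa\sum_j z_j'^2+o(1)$.

Consider independent variables $z'_j$ with law $\exp(-\kappa z^2)/\vartheta(0)$. Their characteristic function is positive by Poisson summation, so zero is the most likely value of their sum. This sum has variance $O(q\ln d)$, so by Chebyshev's inequality it equals zero with probability at least $2/q$. The probability that some $|z'_j|$ exceeds $q$ is $o(1/q)$. Therefore
$$\Theta(t)\ge W/(2q)\qquad\text{for }\sigma=\pm\tfrac12.\tag{D.4}$$

*Edges.* For each edge of $G$ create $R'=\lceil kq^{-7/4}/b\rceil$ pairs with $\tau=0$. Their shared parents are the blocks 0 of the two endpoints. By (D.1) their joint likelihood is
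$$4^{-R'}\exp\big(-L(\sigma+\sigma')^2+o(1)\big),\qquad L=R'bq^2/k=(1+o(1))\,q^{1/4},$$
where $\sigma$ and $\sigma'$ belong to the endpoints.

Every disease has at most $2Rq+6R'\le d$ children. All thresholds are $(1/2+o(1))k$, so the evidence is $\eta$-central for large $d$.

*The probability of evidence.* Put $W_G=W^N4^{-3R'N/2}$.

For a lower bound, choose $\sigma=\pm1/2$ according to an optimal bipartition. Each of these values has prior probability at least $q^{-3}$. By (D.4),
$$\ln P(e)\ge\ln W_G-L\,u(G)-O(N\ln q).$$

For an upper bound, take any values of $\sigma$ and split the vertices by their signs. If a vertex has $\langle t\rangle>q^{-1/16}$, then by (D.3) it loses at least $q^{3/8}\ge3L$ in the exponent. This pays for all three of its edges. Every other vertex has $|\sigma|\ge1/2-o(1)$, so an uncut edge between two such vertices loses at least $(1-o(1))L$. Hence
$$\ln P(e)\le\ln W_G-(1-o(1))L\,u(G)+O(N).$$

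The two bounds give
$$u(G)=\frac{\ln W_G-\ln P(e)}L+o(1)N.$$
For fixed $d$ the network has size linear in $N$, and $W$ and $L$ are constants. For large $d$, an approximation of $P(e)$ within a factor of 2 therefore determines $u(G)$ within $\varepsilon_0N$. □
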